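\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\Kh}{\widehat K}
\newcommand{\Gh}{\widehat G}
\newcommand{\Oh}{\widehat\Omega}
\DeclareMathOperator{\intr}{int}

\title{Strong Invariance Under Multiple Barrier Constraints:\\
A Direct Integration Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety requirements are often enforced by imposing one Control Barrier
Function inequality on the input for each safe set. The main theorem of
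Usevitch, Garg, and Panagou states that, under regularity and
transversality assumptions, measurable inputs satisfying these
inequalities with a margin keep the state in the intersection of the
sets. In this paper we prove that theorem by a single integration of the
derivative of the squared constraint violation, an instance of the
classical truncation method. The proof requires continuously
differentiable barrier functions and an absolutely continuous trajectory
which starts in the intersection and satisfies the inequalities almost
everywhere. It uses no tangent cones, comparison lemma, generalized
derivatives, or crossing times, and it needs neither transversality nor
the margin. We also show that such trajectories exist for all time if the
data are continuous, the input set is a compact polytope, and the
intersection is compact with feasible constraints on a neighborhood.
\end{abstract}

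\section{Introduction}

A controller for a safety-critical system must usually respect several
state constraints at once. Control barrier functions (CBFs) convert each
of these into a linear inequality on the input, so that a safe input can
be found by convex optimization \cite{ames2017}. Such an input may depend
discontinuously on the state. It is therefore important to know that
\emph{every} trajectory compatible with the inequalities is safe, a
property called strong invariance.

Usevitch, Garg, and Panagou state this property for an intersection of
safe sets in \cite[Thm.~4]{ugp}; their Theorem~3 is the case of one set.
Their argument contracts the set of feasible inputs, argues that the
resulting differential inclusion is locally Lipschitz, computes the
Clarke tangent cone of the intersection by transversality, and applies an
invariance theorem from \cite{clarke1995}.

Shorter routes to conclusions of this kind are known. The authors in
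\cite{glotfelter2017,konda2021} compare the barrier value with the
solution of a scalar differential equation. The authors in
\cite[Thm.~1]{maghenem2021} and \cite[Thm.~1]{mesbah2026} argue by
contradiction: they locate a time at which the trajectory crosses the
boundary and integrate over an ensuing interval spent outside the set.
The constraint violation serves as a Lyapunov function for the safe set
in \cite{xu2015}. Closest to the present paper is the supplementary proof
of \cite[Lem.~4]{ravish2026}, which treats differential equations and
uses Dini derivatives to show that a function measuring the violation of
each constraint cannot increase. That proof and the crossing argument are
the simplest ones known to us.

The contribution of this paper is a self-contained proof of
\cite[Thm.~4]{ugp}, at full strength and under fewer hypotheses, whose
analytic content is the single line \eqref{eq:oneline} below. The
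\emph{squared} violation is continuously differentiable across the
boundary. It can therefore be differentiated by the ordinary chain rule
and integrated from the initial time, with no need to know where the
trajectory has been. The device is Stampacchia's truncation method,
familiar from maximum principles \cite[Sec.~10.2]{brezis2011}, and we
claim neither it nor the underlying invariance criterion as new. Relative
to \cite{ugp}, all of the set-valued and nonsmooth analysis disappears.
Relative to \cite{maghenem2021,mesbah2026,ravish2026}, whose proofs are
already short, the saving is modest; it is described in
Remark~\ref{rem:compare}.

For completeness we also prove the existence of trajectories for all time
in the setting of \cite[Cors.~1 and~2]{ugp}. Finally, an example shows
that the tangent cone formula \cite[Lem.~7]{ugp}, which our proof
bypasses, and the separate feasibility statement \cite[Thm.~5]{ugp} do
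not hold as stated.

\section{Notation}

The interior and boundary of a set $S$ are written $\intr(S)$ and
$\partial S$. Its Clarke tangent and normal cones, $T_S(x)$ and $N_S(x)$,
appear only when we discuss \cite{ugp}. We fix norms $\nrm{\cdot}$ on
$\R^n$ and $\R^m$, and $B(0,1)$ is the open unit ball of $\R^m$. Vector
inequalities are read componentwise. For $h\in\mathcal C^1$ we write
$L_fh=\nabla h^Tf$ and $L_gh=\nabla h^Tg$.

For $r\in\R$ let $r^+=\max\{r,0\}$. The function $r\mapsto\frac12(r^+)^2$
is continuously differentiable, with derivative $r^+$.

\section{Problem Formulation}

Let $f:\R^n\to\R^n$ and $g:\R^n\to\R^{n\times m}$. We study the system
\begin{equation}\label{eq:system}
 \dot x=f(x)+g(x)u,\qquad u\in\U\subseteq\R^m,
\end{equation}
with safe sets $S_i=\{x:h_i(x)\le0\}$, $i=1,\dots,N_h$, and their
intersection $S_I=\bigcap_iS_i$. Given functions $\alpha_i:\R\to\R$, let
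$\Kh(x)$ be the set of all $u\in\U$ such that
\begin{equation}\label{eq:cbf}
 L_fh_i(x)+L_gh_i(x)u\le-\alpha_i(h_i(x))\quad\forall i.
\end{equation}
For $\gamma\ge0$, the inputs with margin $\gamma$ and the corresponding
velocities are
\begin{align}
 \Kh_\gamma(x)&=\{u:u+\gamma B(0,1)\subseteq\Kh(x)\},\label{eq:Kgamma}\\
 \Gh_\gamma(x)&=\{f(x)+g(x)u:u\in\Kh_\gamma(x)\}.
\end{align}
For $\gamma>0$, \eqref{eq:Kgamma} is the Minkowski difference
$\intr(\Kh(x))-\gamma B(0,1)$ used in \cite{ugp}, since the ball is open
and symmetric. Note that $\Kh_\gamma(x)\subseteq\Kh_0(x)=\Kh(x)$. We also
set $\Oh=\{x:\intr(\Kh(x))\ne\emptyset\}$.

\begin{define}
Let $F$ be a set-valued map on $\R^n$, possibly with empty values. A
trajectory of $F$ is a locally absolutely continuous function
$x:J\to\R^n$, on an interval $J\subseteq[0,\infty)$ containing $0$, with
$\dot x(t)\in F(x(t))$ for almost every $t$. The pair $(S,F)$ is strongly
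invariant if every trajectory with $x(0)\in S$ lies in $S$ throughout $J$.
\end{define}

Our objective is to prove the following statement.

\begin{theorem}[{\cite[Thm.~4]{ugp}}]\label{thm:source}
Assume the following.
\begin{itemize}
\item[a)] $f$ and $g$ are locally Lipschitz, and $\U$ is a compact convex
polytope with nonempty interior.
\item[b)] Each $S_i$ is compact, and each $h_i$ has a locally Lipschitz
gradient and is a strict CBF, meaning that
$\inf_{u\in\U}[L_fh_i+L_gh_i\,u]<0$ on $\partial S_i=\{h_i=0\}$.
\item[c)] Each $\alpha_i$ is a locally Lipschitz extended
class-$\mathcal K_\infty$ function.
\item[d)] The sets are pairwise transversal:
$N_{S_i}(x)\cap(-N_{S_j}(x))=\{0\}$ for $i\ne j$ and
$x\in\partial S_i\cap\partial S_j$.
\item[e)] $D\subseteq\Oh$ is bounded and open, and $\gamma>0$ is less
than the infimum over $x\in D$ of the inradius of $\Kh(x)$.
\end{itemize}
Let $x(\cdot)$ be a trajectory of $\Gh_\gamma$ under a measurable input,
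with $x_0=x(0)\in\intr(S_I\cap\Oh)$, and let $[0,T(x_0))$ be the maximal
interval on which $x(t)\in\intr(\Oh)$. Then $x(t)\in S_I$ on
$[0,T(x_0))$.
\end{theorem}

Of all these hypotheses we will use only the following consequence of b)
and c).

\begin{assume}\label{as:main}
For each $i$, the function $h_i:\R^n\to\R$ is continuously
differentiable, and $\alpha_i(r)\ge0$ for $r>0$.
\end{assume}

The one tool required is the fundamental theorem of calculus: if
$V\in\mathcal C^1(\R^n)$ and $x(\cdot)$ is absolutely continuous on
$[0,t]$, then
\begin{equation}\label{eq:ftc}
 V(x(t))-V(x(0))=\int_0^t\ip{\nabla V(x(s)),\dot x(s)}ds.
\end{equation}
Indeed, $V$ is Lipschitz on a ball containing $x([0,t])$, so $V\circ x$
is absolutely continuous, and the chain rule gives its derivative
wherever $\dot x$ exists.

\section{Main Results}

\subsection{Invariance of a Single Set}

We start with one set. The criterion below is the standard one, cf.\
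\cite[Thm.~1]{maghenem2021}. No regularity of $F$ is assumed.

\begin{lemma}\label{lem:single}
Let $h\in\mathcal C^1(\R^n)$ and $S=\{x:h(x)\le0\}$. If
$\ip{\nabla h(x),v}\le0$ whenever $h(x)>0$ and $v\in F(x)$, then $(S,F)$
is strongly invariant.
\end{lemma}

\begin{proof}
The function $V=\frac12(h^+)^2$ is $\mathcal C^1$, with
$\nabla V=h^+\nabla h$. For a trajectory with $x(0)\in S$ and any
$t\in J$, \eqref{eq:ftc} gives
\begin{equation}\label{eq:oneline}
 \tfrac12h^+(x(t))^2=\int_0^th^+(x)\ip{\nabla h(x),\dot x}ds\le0,
\end{equation}
because for almost every $s$ the first factor of the integrand is zero,
or else it is positive and the second is nonpositive. Hence
$h^+(x(t))=0$, that is, $x(t)\in S$.
\end{proof}

\begin{remark}\label{rem:compare}
The crossing proof of Lemma~\ref{lem:single} supposes that $h(x(t))>0$,
constructs the last earlier time at which $h(x(\cdot))$ vanishes, checks
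that $h(x(\cdot))$ is positive from then on, and applies \eqref{eq:ftc}
on that interval to reach a contradiction. The proof above retains only
the application of \eqref{eq:ftc}, at the price of differentiating
$(r^+)^2$. Since $V$ is $\mathcal C^1$, the Dini derivatives of
\cite{ravish2026} are not needed either.
\end{remark}

\subsection{Invariance of Multiple Sets}

A trajectory which stays in every $S_i$ stays in $S_I$, regardless of how
the boundaries meet. This gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, the pair $(S_I,\Gh_\gamma)$ is strongly
invariant for every $\gamma\ge0$. In particular,
Theorem~\ref{thm:source} holds.
\end{theorem}

\begin{proof}
If $h_i(x)>0$ and $v\in\Gh_\gamma(x)$, then
$\Kh_\gamma(x)\subseteq\Kh(x)$ and \eqref{eq:cbf} give
$\ip{\nabla h_i(x),v}\le-\alpha_i(h_i(x))\le0$. By
Lemma~\ref{lem:single}, a trajectory starting in $S_I$ stays in every
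$S_i$. Theorem~\ref{thm:source} is the case
$x_0\in\intr(S_I\cap\Oh)\subseteq S_I$ and $J=[0,T(x_0))$.
\end{proof}

This completes the proof of \cite[Thm.~4]{ugp}, and $N_h=1$ gives
\cite[Thm.~3]{ugp}. Since $x(0)$ may lie on $\partial S_I$ and $J$ is
arbitrary, the invariance assertions of \cite[Cors.~1 and~2]{ugp} are
included as well.

Those corollaries assume in addition that $S_I\subset D$, and they
conclude safety for all $t\ge0$. The next result shows that trajectories
do exist for all such $t$. Its hypotheses follow from a)--c), e), and
$S_I\subset D$, because e) makes $\Kh_\gamma$ nonempty on $D$.

\begin{corr}\label{cor:complete}
In addition to Assumption~\ref{as:main}, let $f$, $g$, and the $\alpha_i$
be continuous, let $\U$ be a compact convex polytope, and let $S_I$ be
compact. Let $\gamma\ge0$ be such that $\Kh_\gamma(x)\ne\emptyset$ on an
open set $D\supseteq S_I$. Then from each $x_0\in S_I$ there is a
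trajectory of $\Gh_\gamma$ on $[0,\infty)$, generated by a measurable
input. Moreover, every trajectory of $\Gh_\gamma$ starting in $S_I$
extends to $[0,\infty)$ and stays in $S_I$.
\end{corr}

\begin{proof}
Lemma~\ref{lem:exist} in the Appendix provides a trajectory from each
point of $S_I$ on a common interval $[0,\tau]$. By
Theorem~\ref{thm:main} it ends in $S_I$, so such trajectories can be
concatenated indefinitely. Next, a trajectory from $S_I$ on a bounded
interval stays in $S_I$, and is Lipschitz because $f+gu$ is bounded on
$S_I\times\U$. It thus has a limit in $S_I$ at the right endpoint, from
which it can be continued.
\end{proof}

The optimization problem proposed in \cite{ugp} replaces \eqref{eq:cbf}
with the constraints
\begin{equation}\label{eq:slack}
 u\in\U,\quad L_fh_i(x)+L_gh_i(x)u\le-\delta_ih_i(x)\quad\forall i,
\end{equation}
in which the $\delta_i$ are decision variables. The same proof covers
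nonnegative $\delta_i$, with no upper bound or regularity in time.

\begin{corr}\label{cor:slack}
Let each $h_i$ be $\mathcal C^1$, and let $x(\cdot)$ be a locally
absolutely continuous solution of \eqref{eq:system} on $J$ with
$x(0)\in S_I$. If for almost every $t$ the pair $(x(t),u(t))$ satisfies
\eqref{eq:slack} with some $\delta_i(t)\ge0$, then $x(t)\in S_I$ on $J$.
\end{corr}

\begin{proof}
Let $F(x)$ consist of the vectors $f(x)+g(x)u$ for which
\eqref{eq:slack} holds with some $\delta_i\ge0$, and apply
Lemma~\ref{lem:single} to each $h_i$.
\end{proof}

We have not asserted that \eqref{eq:cbf} or \eqref{eq:slack} is feasible.
According to \cite[Thm.~5]{ugp}, feasibility on $S_I$ follows from
strictness and pairwise transversality. That individually valid CBFs can
conflict is known \cite[Ex.~1]{breeden2023}. The following example shows
that this also happens under a)--d).

\begin{Example}\label{ex:balls}
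Use the Euclidean norm on $\R^3$, let $\U=[-1,1]^3$ and $\alpha_i(r)=r$,
and consider
\begin{gather*}
 \dot x=\big(u_1,\ \tfrac15+\nrm{x}u_2,\ u_3\big),\quad
 h_i(x)=\nrm{x-p_i}^2-1,\\
 p_{1,2}=\big(\pm\tfrac{\sqrt3}{2},-\tfrac12,0\big),\qquad p_3=(0,1,0).
\end{gather*}
For $x\in\partial S_i$ the vector $\nu=x-p_i$ has unit length, and one
half of the infimum in b) equals
\[
 -|\nu_1|-|\nu_3|+\tfrac15\nu_2-\nrm{x}|\nu_2|.
\]
This is negative if $\nrm x>\frac15$. It is also negative if
$\nrm x\le\frac15$, since then
$|\nu_1|\ge\frac{\sqrt3}{2}-\frac15>\frac15$ for $i=1,2$, and $\nu_2<0$
for $i=3$. Thus each $h_i$ is a strict CBF. Two unit balls have opposite
normals at a common boundary point only if their centers are at distance
$2$. Here the distances are $\sqrt3$, so d) holds.

All $h_i$ vanish at the origin. There the constraints \eqref{eq:slack}
for $i=1,2$ read $\frac15\mp\sqrt3\,u_1\le0$, which are incompatible.
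Hence \cite[Thm.~5]{ugp} fails, even for the two sets $S_1,S_2$.

Furthermore, $h_1+h_2+h_3=3\nrm x^2$, so $S_I=\{0\}$ and
$T_{S_I}(0)=\{0\}$. However, every $T_{S_i}(0)$ contains the $x_3$-axis.
Pairwise transversality therefore does not imply the formula
$T_{S_I}=\bigcap_iT_{S_i}$ of \cite[Lem.~7]{ugp}. The original proof of
Theorem~\ref{thm:source} invokes this formula, while the proof given here
does not.
\end{Example}

\section{Conclusion}

We proved the strong invariance theorem of \cite{ugp} by applying the
fundamental theorem of calculus to the squared violation of each
constraint. For $\mathcal C^1$ barrier functions, safety of the
trajectories satisfying the CBF inequalities requires no transversality,
strictness, compactness, input margin, or Lipschitz continuity. Existence
for all time was obtained under additional continuity, compactness, and
feasibility assumptions. Joint feasibility of the inequalities remains a
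separate condition which must be verified in each design.

\section{Appendix}

The following lemma is used only in Corollary~\ref{cor:complete}. It is a
case of the classical existence theorem for differential inclusions
\cite[\S7]{filippov1988}, and we include the usual proof by Euler
polygons.

\begin{lemma}\label{lem:exist}
Under the hypotheses of Corollary~\ref{cor:complete} there is $\tau>0$
such that, for every $x_0\in S_I$, system \eqref{eq:system} has a
solution on $[0,\tau]$ with $x(0)=x_0$ and a measurable input satisfying
$u(t)\in\Kh_\gamma(x(t))$ almost everywhere.
\end{lemma}

\begin{proof}
Stacking \eqref{eq:cbf} with the inequalities defining $\U$ gives
$\Kh(x)=\{u:A(x)u\le b(x)\}$ with $A,b$ continuous. By
\eqref{eq:Kgamma}, $\Kh_\gamma(x)=\{u:A(x)u\le c(x)\}$, where for each
row $\ell$ the function
\[
 c_\ell(x)=b_\ell(x)-\gamma\sup_{w\in B(0,1)}A_\ell(x)w
\]
is continuous, the supremum being the dual norm of $A_\ell(x)$.

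Choose $r>0$ so that the compact set $Q$ of points within distance $r$ of
$S_I$ lies in $D$. Let $M>0$ bound $\nrm{f(x)+g(x)u}$ on $Q\times\U$, and
set $\tau=r/M$. For an integer $k\ge1$ put $y_0=x_0$, and for $0\le j<k$
pick $w_j\in\Kh_\gamma(y_j)$ and let
\[
 y_{j+1}=y_j+\tfrac{\tau}{k}\big(f(y_j)+g(y_j)w_j\big).
\]
By induction $\nrm{y_j-x_0}\le jr/k$, so $y_j\in Q$ and each choice is
possible. Let $(\xi_k,u_k)=(y_j,w_j)$ on $[j\tau/k,(j+1)\tau/k)$, and
define
\begin{equation}\label{eq:euler}
 x_k(t)=x_0+\int_0^t\big(f(\xi_k)+g(\xi_k)u_k\big)ds.
\end{equation}
Then $x_k$ is $M$-Lipschitz and $\nrm{x_k-\xi_k}\le r/k$ on $[0,\tau)$.

By the Arzel\`a--Ascoli theorem and weak sequential compactness of
bounded sets in $L^2$, there is a subsequence along which $x_k\to x$
uniformly and $u_k\to u$ weakly in $L^2$. Then $\xi_k\to x$ uniformly,
and the compositions of $f,g,A,c$ with $\xi_k$ converge uniformly to
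their compositions with $x$. We may therefore pass to the limit in
\eqref{eq:euler}, which shows that $(x,u)$ solves \eqref{eq:system}. We
may likewise pass to the limit in
\[
 \int_E\big(A(\xi_k)u_k-c(\xi_k)\big)ds\le0
\]
for each measurable $E\subseteq[0,\tau)$. This gives
$A(x(t))u(t)\le c(x(t))$ almost everywhere, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier
function based quadratic programs for safety critical systems,''
\emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{ugp}
J.~Usevitch, K.~Garg, and D.~Panagou, ``Strong invariance using control
barrier functions: A Clarke tangent cone approach,'' arXiv:2004.03733,
2020.

\bibitem{clarke1995}
F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski,
``Qualitative properties of trajectories of control systems: A survey,''
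\emph{J. Dyn. Control Syst.}, vol.~1, no.~1, pp.~1--48, 1995.

\bibitem{glotfelter2017}
P.~Glotfelter, J.~Cort\'es, and M.~Egerstedt, ``Nonsmooth barrier
functions with applications to multi-robot systems,'' \emph{IEEE Control
Syst. Lett.}, vol.~1, no.~2, pp.~310--315, 2017.

\bibitem{konda2021}
R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal
control barrier functions from scalar comparison systems,'' \emph{IEEE
Control Syst. Lett.}, vol.~5, no.~2, pp.~523--528, 2021.

\bibitem{maghenem2021}
M.~Maghenem and R.~G. Sanfelice, ``Sufficient conditions for forward
invariance and contractivity in hybrid inclusions using barrier
functions,'' \emph{Automatica}, vol.~124, 2021. Numbering as in
arXiv:1908.03980.

\bibitem{mesbah2026}
A.~Mesbah and C.~K. Verginis, ``Differential-inclusion-robust control
barrier functions for safe control with on-the-fly learning,''
arXiv:2612.28358, 2026.

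\bibitem{xu2015}
X.~Xu, P.~Tabuada, J.~W. Grizzle, and A.~D. Ames, ``Robustness of control
barrier functions for safety critical control,''
\emph{IFAC-PapersOnLine}, vol.~48, no.~27, pp.~54--61, 2015.

\bibitem{ravish2026}
K.~Ravish, A.~Kushwaha, Preeti, and P.~Kumar, ``MA-SafeDiffuser: Safe
multi-agent planning with diffusion probabilistic models,'' in
\emph{Proc. AAMAS}, 2026, arXiv:2611.05524.

\bibitem{brezis2011}
H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial
Differential Equations}. Springer, 2011.

\bibitem{breeden2023}
J.~Breeden and D.~Panagou, ``Compositions of multiple control barrier
functions under input constraints,'' in \emph{Proc. Amer. Control Conf.},
2023, arXiv:2210.01354.

\bibitem{filippov1988}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand
Sides}. Kluwer, 1988.

\end{thebibliography}

\end{document}
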